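# Input Duplication and Near-Optimal Constrained Input Selections for Structural Controllability: a Local-Search-Based Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how duplicating inputs affects the minimum cost selection of input links for structural controllability. Zhang, Xia and Zhan solved this problem by linear programming (LP) under a grouping condition on the inputs. That condition can always be enforced with $r+1$ copies of each input, where $r$ is the number of source components. We show that a number of copies independent of the system does almost as well.

For fixed $q\ge1$ and $\varepsilon>0$, we give a strongly polynomial algorithm that applies to every structurally controllable system with non-negative link costs. Its links ensure structural controllability with $q$ copies of each input, and cost at most $1+2^{1-q}+\varepsilon$ times the optimum of the original, unduplicated problem. Unless P = NP, this factor cannot be reduced to $1+(2q)^{-\kappa q}$, for an absolute constant $\kappa$. If P ≠ NP, the number of copies needed to reach the factor $1+\varepsilon$ in polynomial time is therefore of order $\log(1/\varepsilon)$, up to a factor $\log\log(1/\varepsilon)$. A guarantee relative to the LP value needs $\Omega(\varepsilon^{-1/2})$ copies. A cardinality bound on the links can also be met approximately, using $2q$ copies.

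## I. Introduction

Input selection asks where a system should be actuated so that it has a desired property at low cost. For structured systems, the basic such property is structural controllability [2], [3]. When every input actuates a single state, the sparsest and the cheapest selections can be found in polynomial time [4]–[6].

Less is known when each input has a prescribed set of available links, each with its own cost. Dey, Balachandran and Chatterjee [7] solved several special cases and gave a 2-approximation, which is the best published general guarantee we know of. Zhang, Xia and Zhan [1] proved that a natural LP is totally unimodular (TU) under the *source-SCC grouped input constraint*. This requires that an input reaching a source strongly connected component (SCC) have no links outside that component. Related conditions for selecting whole inputs appear in [8].

Any system can be made to satisfy this constraint. Replace each input by one copy for each of the $r$ source SCCs and one copy for the remaining states. This does not increase the optimum, and the method of [1] then applies. So $r+1$ copies allow the original optimum to be matched in polynomial time, whereas the guarantee of [7] for one copy is the factor 2. This suggests a question that, to our knowledge, has not been asked:

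> *How many copies of each input are needed to come within a factor $1+\varepsilon$ of the original optimum in polynomial time?*

Copies need not be new hardware, since $q$ copies can be realized by switching the link gains $q-1$ times (Remark 1).

Our first contribution is an algorithm with factor $1+2^{1-q}+\varepsilon$ for $q$ copies, which is strongly polynomial for fixed $q$ and $\varepsilon$ (Theorem 1). Apart from $\varepsilon$, each further copy halves the bound on the excess cost. With $2q$ copies, the method extends to the cardinality-bounded problem of [1], with the bound relaxed by the same factor and rounded up (Theorem 2). Our second contribution is that, unless P = NP, the excess cannot decay faster than $(2q)^{-O(q)}$, even for unit costs (Theorem 3). These results answer the question up to a factor $\log\log(1/\varepsilon)$.

The closest work on relaxing capacities concerns bounded-color matchings [9] and intersections of several matroids [10]. Both round natural LP relaxations. In our setting, no guarantee relative to the LP of [1] can be better than $1+1/(q^2+q+1)$ (Section VI), so exponential decay requires a different method.

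We use local search, with several established tools. These are the cutting of alternating paths into short pieces [11], [12], search under a modified objective [13], exponential load penalties [14], and online gradient descent [15]. Two steps adapt them to this problem. First, one copy of every input is set aside to restore the matching condition exactly after each move. Second, the penalties on the other copies must be scaled by the link costs of an unknown optimal solution, and these scales are learned from successive local optima.

Section II formulates the problems and Section III collects preliminaries. Section IV gives the algorithms, Section V the hardness result, and Section VI an example. Section VII concludes.

**Notations and terminologies:** For a vector $y$ and an index set $S$, write $y(S)=\sum_{e\in S}y_e$. Symmetric difference is denoted by $\triangle$, and $\delta(v)$ is the set of edges at a vertex $v$. The symbol $[\,\cdot\,]$ equals 1 if the enclosed statement holds and 0 otherwise.

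## II. Problem formulations

Consider $\dot x=\tilde Ax+\tilde Bu$, with sparsity patterns $A\in\{0,*\}^{n\times n}$ and $B\in\{0,*\}^{n\times m}$. The pair $(A,B)$ is *structurally controllable* if some realization is controllable. Let $U$ be the set of inputs and $E$ the set of *links*, that is, the $*$ entries of $B$. Link $e$ has cost $w_e$. The following is assumed throughout.

**Assumption 1.** $(A,B)$ is structurally controllable, and the costs are non-negative rational numbers.

**Definition 1.** A set $S\subseteq E$ is *$q$-controlling* if one can replace each input by $q$ copies, and attach each link of $S$ to exactly one copy of its input, so that the resulting system is structurally controllable.

The three problems of [1] are as follows.

- $\mathcal P_1$: minimize $|S|$ over 1-controlling sets.
- $\mathcal P_2$: minimize $w(S)$ over 1-controlling sets.
- $\mathcal P_3$: minimize $w(S)$ over 1-controlling sets with $|S|\le k$.

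Write $\mathrm{OPT}$ for the optimum of $\mathcal P_2$ and $\mathrm{OPT}_3$ for that of $\mathcal P_3$. Problem $\mathcal P_1$ is the unit-cost case of $\mathcal P_2$.

A *$(q,\rho)$-algorithm* is a polynomial time algorithm that always returns a $q$-controlling set of cost at most $\rho\,\mathrm{OPT}$. The benchmark is always the optimum without duplication.

**Remark 1.** Suppose the input matrix equals $\tilde B_j$ on the $j$th of $q$ consecutive time intervals. The reachable subspace of $(\tilde A,\tilde B_j)$ is mapped onto itself by $e^{\tilde At}$. Hence the states reachable from the origin form the sum of these subspaces, which is the reachable subspace of $(\tilde A,[\tilde B_1\ \cdots\ \tilde B_q])$. A $q$-controlling set can therefore be operated with the original $m$ inputs and $q-1$ switches.

## III. Preliminaries

The state digraph has an edge $x_j\to x_i$ when $A_{ij}=*$. A *source SCC* is an SCC with no entering edge. Let $E_1,\dots,E_r$ be the sets of links ending in the respective source SCCs. These sets are disjoint and, by Assumption 1, nonempty. Put $w_i^{\min}=\min_{e\in E_i}w_e$.

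The bipartite graph $\mathcal B(A,B)$ has left side $X_L=\{x_1^L,\dots,x_n^L\}$ and right side $X_R\cup U$, where $X_R=\{x_1^R,\dots,x_n^R\}$. Its edges are the state edges $E_{XX}=\{(x_j^R,x_i^L):A_{ij}=*\}$, of cost zero, and the links $(u_j,x_i^L)$ with $B_{ij}=*$. A matching is *full* if it covers $X_L$.

A system is structurally controllable exactly when every source SCC receives a link and its bipartite graph has a full matching [3]. Applying this to the duplicated system gives the following criterion.

**Lemma 1.** A set $S\subseteq E$ is $q$-controlling if and only if

i) $S\cap E_i\neq\emptyset$ for every $i$, and

ii) some $N\subseteq E_{XX}\cup S$ has exactly one edge at each vertex of $X_L$, at most one at each vertex of $X_R$, and at most $q$ at each input.

The LP relaxation of $\mathcal P_2$ in [1] has variables $y_e,z_i\in[0,1]$ and reads

$$
\begin{aligned}
\min\quad&\sum_{e\in E}w_ey_e+\sum_{i=1}^r(1-z_i)w_i^{\min}\\
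\text{s.t.}\quad&y(\delta(v))=1\quad(v\in X_L),\\
&y(\delta(v))\le1\quad(v\in X_R\cup U),\\
&z_i\le y(E_i)\quad(1\le i\le r).
\end{aligned}\tag{1}
$$

For $J\subseteq E$, define

$$\chi_i(J)=[J\cap E_i=\emptyset],\qquad \mu(J)=\sum_i\chi_i(J)\,w_i^{\min}.$$

Thus $\mu(J)$ is the least cost of reaching the source SCCs that $J$ misses.

For the analysis, fix an optimal solution of $\mathcal P_2$ and a full matching $M^\star$ whose links belong to it. Let $I^\star=M^\star\cap E$. Since the solution meets each of the disjoint sets $E_i$,

$$w(I^\star)+\mu(I^\star)\le\mathrm{OPT},\qquad \mu(\emptyset)\le\mathrm{OPT}.\tag{2}$$

## IV. Local search and near-optimal solvability of $\mathcal P_1$, $\mathcal P_2$, and $\mathcal P_3$

Fix integers $q,\ell\ge1$, and put $c=2^{1-q}$.

### A. Penalized local search

Extend $\mathcal B(A,B)$ to a graph $\mathcal B^+$ as follows. For each link $e=(u,x^L)$, keep $e$ and add a new right vertex $\hat e$ with a single edge $(\hat e,x^L)$ of cost $w_e$. Matching $\hat e$ represents giving $e$ its own copy of $u$. The original vertex $u$ represents the copy that is set aside.

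For a full matching $M$ of $\mathcal B^+$, let

$$J(M)=\{e\in E:\hat e\text{ is matched by }M\},\qquad F(M)=w(M)+\mu(J(M)).$$

For $J\subseteq E$, let $f(J)$ be the minimum of $F(M)$ over full matchings with $J(M)=J$, or $\infty$ if there is none. This value is found by one minimum cost bipartite matching computation.

Let $d_u(J)$ be the number of links of $J$ at input $u$. Call $J$ *admissible* if $f(J)<\infty$ and $d_u(J)\le q-1$ for all $u$.

**Lemma 2.** An admissible $J$ yields a $q$-controlling set of cost at most $f(J)$. Moreover, $\Gamma:=f(\emptyset)$ satisfies $\mathrm{OPT}\le\Gamma\le2\,\mathrm{OPT}$.

**Proof:** Let $M$ attain $f(J)$. Take $J$, the links in $M\cap E$, and a cheapest link of each $E_i$ missed by $J$. The links in $J\cup(M\cap E)$ use each input at most $q$ times, so Lemma 1 applies.

For $J=\emptyset$ the resulting set is 1-controlling, so $\Gamma\ge\mathrm{OPT}$. Finally, $\Gamma\le w(I^\star)+\mu(\emptyset)\le2\,\mathrm{OPT}$ by (2). $\square$

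The first proposition splits the difference between two solutions into moves that each change few elements of $J$. A move may change arbitrarily many other edges. Both propositions of this subsection are proved in Section IV-C.

**Proposition 1.** Let $M,M'$ be full matchings of $\mathcal B^+$, with $J=J(M)$ and $J'=J(M')$. There are full matchings $M_1,\dots,M_s$, with $s\le n$, such that the following hold for $J_t=J(M_t)$.

a) The sets $J\triangle J_t$ are pairwise disjoint, have union $J\triangle J'$, and have at most $6\ell$ elements each.

b) $\displaystyle\sum_{t=1}^s\big(F(M_t)-F(M)\big)\le F(M')-F(M)+\mu(\emptyset)/\ell$.

To discourage the search from filling an input, we use a price vector $p\in\mathbb R_{\ge0}^U$ and set

$$\psi(j)=c\,(2^j-1),\qquad \Phi_p(J)=f(J)+\sum_{u\in U}p_u\,\psi(d_u(J)).$$

The function $\psi$ is increasing and convex, and satisfies

$$\psi(0)=0,\qquad \psi(j+1)-\psi(j)=\psi(j)+c,\qquad \psi(q-1)=1-c.\tag{3}$$

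**Definition 2.** An *improving move* replaces an admissible $J$ by an admissible $J'$ with $|J\triangle J'|\le6\ell$ and $\Phi_p(J')<\Phi_p(J)-\Gamma/(n\ell)$. An admissible set with no improving move is *$p$-stable*.

Let $p^\star_u$ be the cost of the link of $I^\star$ at $u$, or zero if there is none. Then $\sum_up_u^\star\le\mathrm{OPT}$. For admissible $J$, define the vector $v(J)$ by

$$v_u(J)=[d_u(J)=q-1]-c.$$

**Proposition 2.** If $J$ is $p$-stable, then

$$f(J)\le(1+c+3/\ell)\,\mathrm{OPT}+\langle p^\star-p,\;v(J)\rangle.$$

A single search would therefore suffice if $p^\star$ were known. When a stable set is too expensive, Proposition 2 shows that the known vector $v(J)$ points from $p$ towards $p^\star$. This tells us how to correct the prices.

### B. Algorithms and their guarantees

**Algorithm 1.** Given $q$ and $\varepsilon$:

1. Compute $\Gamma$. If $\Gamma=0$, return the set that Lemma 2 gives for $J=\emptyset$.
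2. Set $\ell=\lceil5/\varepsilon\rceil$, $T=m\ell^2$, $\gamma=\Gamma/(m\ell)$ and $p^1=0$.
3. For $\tau=1,\dots,T$, start from $\emptyset$ and make improving moves until a $p^\tau$-stable set $J^\tau$ is reached. Then set, entrywise,
$$p^{\tau+1}=\max\{0,\;p^\tau+\gamma\,v(J^\tau)\}.$$
4. Choose $J^\tau$ with the smallest $f(J^\tau)$, and return the set that Lemma 2 gives for it.

**Theorem 1.** Under Assumption 1, for fixed $q\ge1$ and $\varepsilon>0$, Algorithm 1 runs in strongly polynomial time and returns a $q$-controlling set $S$ with

$$w(S)\le(1+2^{1-q}+\varepsilon)\,\mathrm{OPT}.$$

The degree of the polynomial is $O(\lceil1/\varepsilon\rceil)$.

**Proof:** The case $\Gamma=0$ is immediate, so let $\Gamma>0$. Write $v^\tau=v(J^\tau)$, and note that $\|v^\tau\|_2^2\le m$. Taking positive parts does not increase the distance to $p^\star\ge0$. Hence, as in [15],

$$\|p^{\tau+1}-p^\star\|_2^2\le\|p^\tau-p^\star\|_2^2-2\gamma\langle p^\star-p^\tau,v^\tau\rangle+\gamma^2m.$$

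Sum over $\tau$ and use $\|p^\star\|_2\le\mathrm{OPT}\le\Gamma$. This gives

$$\frac1T\sum_{\tau=1}^T\langle p^\star-p^\tau,v^\tau\rangle\le\frac{\Gamma^2}{2\gamma T}+\frac{\gamma m}{2}=\frac\Gamma\ell\le\frac{2\,\mathrm{OPT}}{\ell}.$$

By Proposition 2, some $\tau$ has $f(J^\tau)\le(1+c+5/\ell)\,\mathrm{OPT}$. The guarantee follows from Lemma 2.

Since $\Phi_p(\emptyset)=\Gamma$ and $\Phi_p\ge0$, each round makes at most $n\ell$ moves. Finding a move, or verifying stability, takes at most $(|E|+1)^{6\ell}$ matching computations, each strongly polynomial. Every price is an integer multiple of $c\gamma$ and is at most $T\gamma$, so all numbers have polynomial size. $\square$

For $\mathcal P_3$, we combine two solutions obtained with a Lagrange multiplier, a standard approach to budgeted problems (see [16]). The combination uses the TU property of the dedicated input case in [1].

**Theorem 2.** Suppose Assumption 1 holds and $\mathcal P_3$ is feasible. Fix $q\ge1$ and $\varepsilon>0$, and let $\rho=1+2^{1-q}+\varepsilon$. A $2q$-controlling set $S$ with

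$$w(S)\le\rho\,\mathrm{OPT}_3,\qquad |S|\le\lceil\rho k\rceil$$

can be found in polynomial time.

**Proof:** We may assume that the costs are integers, that $k\le|E|$, and that $\varepsilon\le1$ is rational. Put $\rho'=\rho-\varepsilon/2$ and $K=\lceil\rho'k\rceil$. For $\lambda\ge0$, let $S(\lambda)$ be the output of Algorithm 1 with costs $w_e+\lambda$ and accuracy $\varepsilon/2$. Comparison with an optimal solution of $\mathcal P_3$ gives

$$w(S(\lambda))+\lambda|S(\lambda)|\le\rho'\,\mathrm{OPT}_3+\lambda K.\tag{4}$$

If $|S(0)|\le K$, return $S(0)$. Otherwise, observe that (4) forces $|S(\lambda)|\le K$ for $\lambda=3w(E)+1$. Bisection then finds $\lambda_1<\lambda_2$ with $(\lambda_2-\lambda_1)K\le\varepsilon/2$ such that the sets $S_h=S(\lambda_h)$ satisfy $|S_1|>K\ge|S_2|$. No monotonicity in $\lambda$ is needed for this.

Choose $\theta\in[0,1]$ with $\theta|S_1|+(1-\theta)|S_2|=K$. By (4),

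$$
\begin{aligned}
\theta w(S_1)+(1-\theta)w(S_2)&\le\rho'\,\mathrm{OPT}_3+(\lambda_2-\lambda_1)(1-\theta)(K-|S_2|)\\
&\le\rho'\,\mathrm{OPT}_3+\varepsilon/2.
\end{aligned}\tag{5}
$$

Let $N_h$ be the set that Lemma 1 provides for $S_h$. In (1), restrict $y$ to $N_1\cup N_2$, delete the constraints at $U$, and add $y(E)+\sum_i(1-z_i)\le K$.

For each $h$, take $y$ to be the indicator of $N_h$ and $z_i=[N_h\cap E_i\ne\emptyset]$. This point satisfies every constraint except possibly the new one, whose left side is at most $|S_h|$. Its objective value is at most $w(S_h)$. The combination of the two points with weights $\theta$ and $1-\theta$ is thus feasible, with value bounded by (5).

In the variables $y_e$ and $1-z_i$, the constraint rows are the incidence vectors of two laminar families. One consists of the rows for $X_L$, and the other of all remaining rows. Such a matrix is TU [22, Ch. 41], so an integral optimum can be found in polynomial time.

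Take its links, together with a cheapest link of $E_i$ whenever $z_i=0$. This set has at most $K$ links. It is $2q$-controlling, because $N_1\cup N_2$ has at most $2q$ links at any input. Its cost is an integer not exceeding $\rho'\,\mathrm{OPT}_3+\varepsilon/2$. The cost is therefore zero if $\mathrm{OPT}_3=0$, and at most $\rho\,\mathrm{OPT}_3$ otherwise. $\square$

### C. Proofs of the propositions

**Proof of Proposition 1:** Every vertex of $X_L$ has degree 0 or 2 in $M\triangle M'$. Each nontrivial component of $M\triangle M'$ is therefore an alternating cycle, or an alternating path of even length with both ends on the right side. Call these components *exchanges*. There are at most $n$ of them, and switching $M$ along any collection of exchanges gives a full matching.

A vertex $\hat e$ has degree one in $\mathcal B^+$. It lies in an exchange exactly when $e\in J\triangle J'$, and it is then an end of a path. One end edge of such a path is in $M$ and the other is in $M'$. So each exchange removes at most one link from $J$ and inserts at most one.

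Form a digraph whose nodes are the exchanges. Whenever $J\cap E_i$ and $J'\cap E_i$ are nonempty and disjoint, choose $e_i\in J\cap E_i$ and $e_i'\in J'\cap E_i$. Draw an arc, called arc $i$ and having weight $w_i^{\min}$, from the exchange inserting $e_i'$ to the exchange removing $e_i$. All in-degrees and out-degrees are at most one, so the digraph is a disjoint union of paths and cycles.

Along each path or cycle, mark off consecutive disjoint blocks of $\ell$ arcs until fewer than $\ell$ arcs remain. Delete a lightest arc of each block. The deleted arcs have total weight at most $\mu(\emptyset)/\ell$.

Call the remaining weak components *pieces*. Each piece has at most $3(\ell-1)$ arcs, and hence fewer than $3\ell$ exchanges. Let $M_t$ be obtained by switching $M$ along the exchanges of piece $t$. Then a) holds, and

$$\sum_t\big(w(M_t)-w(M)\big)=w(M')-w(M).$$

For b), it now suffices to show that for every $i$,

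$$\sum_t\big(\chi_i(J_t)-\chi_i(J)\big)\le\chi_i(J')-\chi_i(J)+[\text{arc }i\text{ was deleted}].\tag{6}$$

Suppose $\chi_i(J)=1$. All terms on the left are non-positive. If $\chi_i(J')=0$, some piece inserts a link of $E_i$ and contributes $-1$. So (6) holds.

Suppose $\chi_i(J)=0$. A piece with $\chi_i(J_t)=1$ must remove all of $J\cap E_i$, so there is at most one such piece. We need only consider the case where it exists and $\chi_i(J')=0$. Then $J\cap E_i$ and $J'\cap E_i$ are nonempty and disjoint, so arc $i$ was drawn. The piece removes $e_i$ without inserting $e_i'$, so this arc was deleted. Again (6) holds. $\square$

**Proof of Proposition 2:** Let $M$ attain $f(J)$. Put $v=v(J)$ and $U_J=\{u:d_u(J)=q-1\}$.

Obtain $M'$ from $M^\star$ by replacing each link $e=(u,x^L)$ with $u\notin U_J$ by the edge $(\hat e,x^L)$. Then $J'=J(M')$ consists of the links of $I^\star$ at inputs outside $U_J$. If $E_i$ is met by $I^\star$ but missed by $J'$, it contains the link of $I^\star$ at some $u\in U_J$, and $w_i^{\min}\le p_u^\star$. Different indices $i$ give different inputs $u$. By (2),

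$$F(M')\le\mathrm{OPT}+\sum_{u\in U_J}p_u^\star\le(1+c)\,\mathrm{OPT}+\langle p^\star,v\rangle.\tag{7}$$

Apply Proposition 1 to $M$ and $M'$. The set $J'$ has no link at an input of $U_J$, and at most one link at any other input. Hence every $J_t$ is admissible. We claim that for each input $u$, with $j=d_u(J)$,

$$\sum_t\big(\psi(d_u(J_t))-\psi(j)\big)\le-v_u.\tag{8}$$

Let $a_t$ be the number of links at $u$ in $J\setminus J_t$. For $j>0$, convexity gives $\psi(j-a_t)\le(1-a_t/j)\,\psi(j)$. Therefore

$$\sum_ta_t=j\quad\Longrightarrow\quad\sum_t\big(\psi(j-a_t)-\psi(j)\big)\le-\psi(j),\tag{9}$$

and this is trivial for $j=0$. There are three cases.

- *$u\in U_J$.* All $j=q-1$ links are removed and none is inserted. By (9) and (3), the sum in (8) is at most $-(1-c)=-v_u$.
- *$u\notin U_J$, and no link is inserted at $u$.* The sum is at most $0$, while $-v_u=c$.
- *$u\notin U_J$, and a link is inserted at $u$.* The only link of $J'$ at $u$ then lies outside $J$, so all $j$ links are removed and (9) applies. The insertion raises one term by at most $\psi(j+1)-\psi(j)=\psi(j)+c$. The sum is thus at most $c=-v_u$.

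This proves (8). Now use stability, the inequalities $s\le n$ and $f(J_t)\le F(M_t)$, Proposition 1b), and (8):

$$-\frac\Gamma\ell\le\sum_t\big(\Phi_p(J_t)-\Phi_p(J)\big)\le F(M')-f(J)+\frac{\mu(\emptyset)}\ell-\langle p,v\rangle.$$

Substituting (7) and $\Gamma+\mu(\emptyset)\le3\,\mathrm{OPT}$ completes the proof. $\square$

## V. Hardness for every fixed number of copies

### A. The number of copies required

**Theorem 3.** There is an absolute constant $\kappa$ such that, unless P = NP, no $\big(q,\,1+(2q)^{-\kappa q}\big)$-algorithm exists for any fixed $q\ge1$. This holds even for unit costs.

**Corollary 1.** Let $q^\star(\varepsilon)$ be the least $q$ for which a $(q,1+\varepsilon)$-algorithm exists. If P ≠ NP, then as $\varepsilon\to0$,

$$\Omega\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)\le q^\star(\varepsilon)\le\lceil\log_2(1/\varepsilon)\rceil+2.$$

The upper bound holds without any complexity assumption.

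**Proof:** For the upper bound, use Theorem 1 with accuracy $\varepsilon/2$. For the lower bound, Theorem 3 gives $\kappa q^\star\log(2q^\star)>\log(1/\varepsilon)$. $\square$

### B. Proof of hardness

We first encode edge-labeled bipartite graphs as structured systems.

**Lemma 3.** Let $H$ be a bipartite graph with sides $Y,Z$ and no isolated vertices, with each edge labeled by an input. In polynomial time one can construct a pair $(A,B)$, whose links are the edges of $H$, with the following property. A set $S$ is $q$-controlling if and only if it touches every vertex of $Z$ and contains a subset $S^\circ$ with exactly one edge at each vertex of $Y$ and at most $q$ edges of each label.

**Proof:** Create a state $x_e$ for each edge $e$ and a state $x_a$ for each $a\in Y$. For each vertex of $Z$, arrange the states of its edges in a directed cycle, using a self-loop if there is only one. Let $e^-$ denote the predecessor of $e$ on its cycle. For each edge $e$, with end $a\in Y$, add the state edge $x_{e^-}\to x_a$ and a link from the label of $e$ to $x_e$.

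The source SCCs are the cycles, so condition i) of Lemma 1 says that $S$ touches all of $Z$. In condition ii), each $x_a^L$ must be joined to $x_{e^-}^R$ for some edge $e$ at $a$. The only remaining way to cover $x_e^L$ is then link $e$. These links form $S^\circ$.

Conversely, suppose $S^\circ$ is given. For $e\in S^\circ$, use link $e$ and the edge $(x_{e^-}^R,x_a^L)$. For every other $e$, use $(x_{e^-}^R,x_e^L)$. This satisfies condition ii). $\square$

For $h\ge2$, let $\Theta(g,h)$ consist of two end vertices, one in $Y$ and one in $Z$, joined by $g$ internally disjoint paths of $2h-1$ edges each. Number the edges of each path starting from the end in $Y$. Each side has $1+g(h-1)$ vertices. There are exactly $g$ perfect matchings: each *selects* one path, using the odd edges of that path and the even edges of all the others.

We use the following consequence of the PCP theorem and Raz's parallel repetition theorem [20], in the regular form obtained from Feige's 3SAT-5 [21].

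**Lemma 4 (Label Cover).** There is an absolute constant $\alpha>0$ such that the following holds for every fixed integer $t\ge1$. An instance consists of:

- a simple bipartite graph with sides $V_1,V_2$, whose vertices have degrees $3^t$ and $5^t$, respectively;
- alphabets $\Sigma_1,\Sigma_2$ of sizes $7^t$ and $2^t$;
- a map $\pi_{ab}:\Sigma_1\to\Sigma_2$ for each edge $ab$.

Assignments $\sigma:V_1\to\Sigma_1$ and $\beta:V_2\to\Sigma_2$ satisfy $ab$ if $\pi_{ab}(\sigma(a))=\beta(b)$. It is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $2^{-\alpha t}$ can.

The reduction assigns one resource to each inconsistent tuple of choices, as in hardness proofs for vector scheduling and congestion [17], [18].

**Proof of Theorem 3:** Take the least $t$ with $2^{-\alpha t}<1/(2q)$, so that $t=O(\log(2q))$. Consider an instance from Lemma 4.

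*Construction.* A *conflict at $b\in V_2$* is a set of $q+1$ pairs $(a,\xi)$, where $a$ is a neighbor of $b$ and $\xi\in\Sigma_2$, whose second coordinates are pairwise distinct. Create one input for each $b$ and each conflict at $b$.

For $a\in V_1$ and $\sigma\in\Sigma_1$, let $\Lambda(a,\sigma)$ consist of the inputs of those conflicts, at neighbors $b$ of $a$, that contain $(a,\pi_{ab}(\sigma))$. Then $|\Lambda(a,\sigma)|\le3^t10^{tq}$.

Put $h=3^t10^{tq}+1$. For each $a\in V_1$, take a separate copy $H_a$ of $\Theta(7^t,h)$, with paths indexed by $\Sigma_1$. On path $\sigma$, use each input of $\Lambda(a,\sigma)$ to label exactly one odd edge other than the first. Give every remaining edge a new input of its own.

Apply Lemma 3 to the union of the $H_a$, with unit costs. Assumption 1 holds, since $S^\circ$ can consist of all even edges and one first edge from each $H_a$. Let $\nu=1+7^t(h-1)$ be the size of each side of $H_a$.

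*Completeness.* Suppose $\sigma,\beta$ satisfy all edges. In each $H_a$, take the perfect matching that selects path $\sigma(a)$. It uses a conflict at $b$ only if that conflict contains $(a,\beta(b))$. A conflict has at most one pair with second coordinate $\beta(b)$, so every input is used at most once. Hence $\mathrm{OPT}\le\nu|V_1|$.

*Soundness.* Suppose $S$ is $q$-controlling and $|S|\le(\nu+\frac12)|V_1|$. The set $S$ has at least $\nu$ edges in each $H_a$. It therefore has exactly $\nu$ edges in $H_a$ for at least half of the vertices $a$, which we call *tight*. For tight $a$, these edges all belong to $S^\circ$ and form a perfect matching of $H_a$. Let $\sigma(a)$ be the path it selects.

Fix $b\in V_2$. The symbols $\pi_{ab}(\sigma(a))$, over the tight neighbors $a$ of $b$, take at most $q$ values. Otherwise, $q+1$ such neighbors would define a conflict whose input appears $q+1$ times in $S^\circ$. Let $\beta(b)$ be a most frequent value, and assign all undefined symbols arbitrarily.

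These assignments satisfy at least a fraction $1/q$ of the edges at tight vertices. By regularity, they satisfy at least a fraction $1/(2q)>2^{-\alpha t}$ of all edges.

Consequently, a $(q,1+1/(2\nu))$-algorithm would distinguish the two cases of Lemma 4. Finally, $2\nu=2^{O(tq)}\le(2q)^{\kappa q}$ for an absolute constant $\kappa$. $\square$

**Remark 2.** Taking $k=\nu|V_1|$ shows that, unless P = NP, the cardinality bound in Theorem 2 cannot be kept exactly with any fixed number of copies.

## VI. Illustrative example

This example shows that Theorem 1 cannot be obtained by comparison with the value of (1). It adapts the parallel-path construction used for integrality gaps of min–max path problems (see [19]).

Take $H=\Theta(q+1,q+1)$, which has $\nu=q^2+q+1$ vertices on each side. Label all odd edges of the $j$th path by one input $u_j$, and give each even edge its own input. Apply Lemma 3 with unit costs. The even edges, one first edge and one last edge form a 1-controlling set of size $\nu+1$.

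Set $y_e=1/(q+1)$ on odd links and $y_e=q/(q+1)$ on even links. These values sum to 1 at every vertex of $H$, and to at most 1 at every input. Give the state edges $(x_{e^-}^R,x_a^L)$ and $(x_{e^-}^R,x_e^L)$ the values $y_e$ and $1-y_e$, and put $z_i=1$ for all $i$. This is a feasible point of (1) with value $\nu$.

A $q$-controlling set of size $\nu$ would be a perfect matching of $H$ using each label at most $q$ times. However, every perfect matching uses some $u_j$ exactly $q+1$ times. Every $q$-controlling set thus costs at least

$$1+\frac1{q^2+q+1}$$

times the LP value. A guarantee of $1+\varepsilon$ relative to (1) therefore needs $\Omega(\varepsilon^{-1/2})$ copies. For an excess of $10^{-4}$, it needs at least 100 copies, whereas Theorem 1 needs 15.

## VII. Conclusions

This paper quantifies how far input duplication can replace the source-SCC grouped input constraint. For fixed $q$ and $\varepsilon$, with $q$ copies of each input, a cost within $1+2^{1-q}+\varepsilon$ of the unduplicated optimum is attainable in strongly polynomial time. Unless P = NP, the excess cannot be reduced to $(2q)^{-\kappa q}$, so no fixed number of copies recovers the optimum exactly. The LP relaxation can certify at best quadratic decay.

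We have not closed the $\log\log(1/\varepsilon)$ gap in Corollary 1. It also remains open whether the degree of the running time can be made independent of $\varepsilon$.
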